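# One Exponential Suffices: Training Quantized Neural Networks on Architectures of Small Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganian, Sommer and Sorge showed that training $d$-quantized ReLU networks is fixed-parameter tractable in the input dimension $\alpha$, the treewidth of the architecture, and either the output dimension or the error bound. Their running times are doubly exponential in $\alpha$, even for constant treewidth. We remove one exponential. For fixed $d$ and treewidth, our dependence on $\alpha$ is $2^{O(\alpha)}$ if $d=2$ and $2^{O(\alpha^2\log\alpha)}$ if $d\ge3$, and the dependence on the third parameter is single-exponential. Reductions from satisfiability match both exponents, which gives evidence that binary training is strictly easier than ternary training. We also show that the third parameter can be dropped at the cost of a factor $1+\varepsilon$ in the error, and that fixed-parameter tractability extends from treewidth to rank-width.

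## 1 Introduction

A quantized neural network draws its weights, biases and signals from a set of $d$ integers. Training it is therefore a finite search problem, and one would like to know which features of an instance determine the cost of the search. Ganian et al. (2026) began the parameterized study of this question, using the following formulation.

> **$d$-QNNT**
>
> **Input:** An architecture $G$ with $\alpha$ inputs and $\omega$ outputs, a multiset $\mathcal D$ of $d$-quantized data points, and an integer $\ell$.
>
> **Task:** Find a $d$-quantized ReLU network over $G$ that errs on at most $\ell$ points, or report that there is none.

Let $k$ be the treewidth of $G$. Their main results (Theorems 5 and 6 of their paper) say that $d$-QNNT is fixed-parameter tractable (FPT) w.r.t. $\alpha+k+\omega$ and w.r.t. $\alpha+k+\ell$. Both algorithms track the value of a neuron on up to $d^\alpha$ input vectors at once. As a result, even on trees, they guarantee time polynomial in the instance size $|I|$ only up to $\alpha=O(\log\log|I|)$.

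**Contributions.** Put $\mu=\min(\alpha,k)$ and

$$g_d(\alpha)=\begin{cases}\alpha&\text{if } d=2,\\ \alpha^2\log(2\alpha)&\text{if } d\ge3,\end{cases}\qquad\qquad F=2^{(g_d(\alpha)+k)\,d^{O(\mu)}}.$$

Our **first and main contribution** solves $d$-QNNT in time $F\cdot2^\ell\cdot|I|$, and also in time $F\cdot 2^{\omega d^{O(\mu)}}\cdot|I|$ (Theorem 3). Up to the hidden constants, the parameter dependence is never worse than before. For small treewidth it is exponentially better, as Table 1 shows. For instance, error-free binary training on bounded treewidth is now polynomial up to $\alpha=O(\log|I|)$.

| Task | Ganian et al. (2026) | This article |
|---|---|---|
| Error at most $\ell$ | $2^{(\ell+1)2^{O(\alpha)}}$ | $2^{O(g_d(\alpha))+\ell}$ |
| Any error bound, $\omega$ outputs | $2^{2^{O(\alpha+\omega)}}$ | $2^{O(g_d(\alpha)+\omega)}$ |
| Error within $1+\varepsilon$ of optimal | not treated | $2^{O(g_d(\alpha))}\varepsilon^{-O(\alpha)}$ |

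*Table 1: Parameter dependence for fixed $d$ and fixed treewidth.*

Our **second contribution** explains the shape of $F$. Theorems 1 and 2 encode a sparse formula with $N$ variables as an instance with $g_d(\alpha)=O(N)$, treewidth at most 4, at most two outputs and $\ell=0$. Suppose that such formulas require time $2^{N^{1-o(1)}}$. Then the optimal exponent on bounded treewidth is $\alpha^{1\pm o(1)}$ for $d=2$ and $\alpha^{2\pm o(1)}$ for every $d\ge3$. Moreover, an exponent that is polynomial in $\alpha$ cannot be subexponential in $k$ (Corollary 1).

Exact training is W[2]-hard w.r.t. $\alpha+k$ alone (Ganian et al., 2026, Theorem 3). Our **third contribution** is an approximation scheme for this parameterization (Theorem 4).

Our **fourth contribution** replaces treewidth by rank-width in the tractability statements (Theorem 5), without the improved running times. Rank-width is at most $k+1$ (Oum, 2008), and it equals 1 on fully connected architectures of any width and depth.

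**Technical Overview.** We cut the architecture into $O(\alpha)$ pieces, each attached to the rest through $O(k)$ neurons. A piece sees only $d^{O(k)}$ different patterns, however many input vectors there are, so a short table describes its effect. We enumerate the tables and realize the pieces independently. The delicate point is the size of the table entries, because large sums from different pieces may cancel at a common neuron. A rank argument bounds the entries by $2^{O(\alpha\log\alpha)}$ for fixed $d$ and $k$. For $d=2$ there is no cancellation, and constant entries suffice.

The lower bound for $d\ge3$ exploits cancellation. It stores a truth assignment in $O(\alpha)$ integers of $\Theta(\alpha\log\alpha)$ bits each. A Hadamard matrix serves both to generate integers of this size and to check their consistency.

**Related Work.** The closest work is that of Ganian et al. (2026), and we know of no earlier improvement of its algorithms. Other discrete training models were studied by Judd (1990), Schmitt (2004) and Doron-Arad (2025). For real weights, training is NP-hard already in fixed dimension (Froese & Hertrich, 2023).

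Several of our tools have precedents. The pieces form a protrusion decomposition (Bodlaender et al., 2016). De Oliveira Oliveira (2016) and Bova & Szeider (2017) bounded the complexity of functions computed by low-treewidth circuits in terms of the number of inputs. Lemma 3 uses the rounding argument of Cook et al. (1986). Håstad (1994) and Alon & Vũ (1997) used Fourier analysis to force threshold weights of size $\alpha^{\Omega(\alpha)}$. The grouping step in Lemma 1 is in the spirit of Cygan et al. (2017).

## 2 Preliminaries

Let $d\ge2$, $h=\lfloor d/2\rfloor$, $\mathbb Z_d=\{h-d+1,\dots,h\}$ and $\sigma(t)=\min(h,\max(0,t))$. Logarithms are binary.

An *architecture* is a layered directed acyclic graph whose arcs join consecutive layers. Its sources are the *inputs*. Its sinks, which share a layer, are the *outputs*. A *network* assigns a weight in $\mathbb Z_d$ to each arc and a bias in $\mathbb Z_d$ to each non-input neuron. On $x\in\mathbb Z_d^\alpha$, the inputs take the values in $x$, and every other neuron takes the value

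$$\mathrm{value}(v)=\sigma\Big(\sum_{uv\in E(G)}\mathrm{weight}(uv)\,\mathrm{value}(u)-\mathrm{bias}(v)\Big).$$

The argument of $\sigma$ is the *pre-activation* of $v$. Each summand is the *contribution* of its arc, and has absolute value at most $h^2$. A data point consists of an input vector and a *label* in $\mathbb Z_d^\omega$. The *error* counts, with multiplicity, the points whose label differs from the output.

**Treewidth.** A tree decomposition is a tree with a bag $\chi(t)\subseteq V(G)$ at each node $t$. Every arc must lie within a bag, and the bags containing any given vertex must form a nonempty subtree. Its width is the largest bag size minus one, and the treewidth is the least possible width. A decomposition of width at most $2k+1$ can be found in time $2^{O(k)}|V(G)|$ (Korhonen, 2021). Since this only affects hidden constants, we assume that a decomposition of width $k\ge1$ is given.

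**Satisfiability.** A CNF formula is *sparse* if each clause has at most three literals and each variable occurs in at most three clauses. A refutation of the Exponential Time Hypothesis has recently been announced (see MIT Hardness Group et al., 2026). We therefore state our reductions unconditionally, and derive lower bounds only from the following weaker assumption.

**Hypothesis 1.** *For no $\delta>0$ can satisfiability of sparse formulas with $N$ variables be decided in time $2^{O(N^{1-\delta})}$.*

## 3 Lower Bounds for $d$-QNNT

Throughout this section $d$ is fixed, and all input vectors have entries in $\{0,\dots,h\}$. We begin with two building blocks shared by both reductions.

**Links.** We describe an architecture as an acyclic graph whose arcs we call *links*. To make it layered, put the inputs in layer 0, the hidden vertices in layers $2,4,6,\dots$ in topological order, and all outputs two layers later. Then subdivide each link into a path, which has at least one inner neuron. Subdivision does not increase the treewidth. The contribution of a link is that of its last arc. If the tail of the link has value $y$, then:

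- **(L1)** In every network, the contribution is a non-increasing or non-decreasing function of $y$. Any two of its values differ by at most $h^2$.
- **(L2)** For any $w\in\mathbb Z_d$, we can make the contribution $wy$ by copying $y$ along the path and giving the last arc weight $w$. We then say that the link has weight $w$. By using weight $h$ on the first and last arcs, we can instead make the contribution $h^2$ for $y\ge1$ and $0$ for $y=0$.

**Banks.** An *$(R,q,M)$-bank* attached to a neuron $z$ has $R$ *row inputs* and $2q$ *column inputs* $p_{j,0},p_{j,1}$, where $j\in[q]$. For each row $i$ and each *column* $c\in\{0,1\}^q$ it has $M$ *lanes*. A lane is a path $u_0,\dots,u_q,z$ of links, together with a link from row input $i$ to $u_0$ and a link from $p_{j,c_j}$ to $u_j$ for each $j\in[q]$. Deleting $z$ and the column inputs leaves a forest.

An input vector *selects* column $c$ and row set $S$ if it is 1 on all $p_{j,c_j}$ and on the rows in $S$, and 0 on the other inputs of the bank.

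**Observation 1.** *In every network there are integers $\eta_c$ and $X_{i,c}$ such that the bank contributes $\eta_c+\sum_{i\in S}X_{i,c}$ to $z$ whenever $c$ and $S$ are selected. If $d=2$, then $X_{i,c}\ge0$. Conversely, one can achieve $\eta_c=0$ together with any integers $X_{i,c}\in[0,M]$, and for $d\ge 3$ with any integers $X_{i,c}\in[-M,M]$.*

*Proof.* Once $c$ is fixed, each lane depends on a single row input. This gives the formula. For $d=2$ all weights are nonnegative, so $X_{i,c}\ge0$.

For the converse, give the links into $u_0,\dots,u_q$ weight 1, give $u_0$ bias 0, and give $u_1,\dots,u_q$ bias 1. Then $u_q$ is the conjunction of the lane's inputs. Among the lanes of $(i,c)$, connect $|X_{i,c}|$ to $z$ with weight $\operatorname{sign}(X_{i,c})$ and the others with weight 0. ∎

We call the $X_{i,c}$ the *entries* of the bank. The two helper inputs in our first reduction are adapted from Ganian et al. (2026, Theorem 1).

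**Theorem 1.** *Given a sparse formula $\Phi$ with $N$ variables and an integer $q$ with $1\le 2^q\le N$, one can construct in polynomial time an equivalent instance of 2-QNNT with $\ell=0$, $\omega=1$, treewidth at most $6q+2$, and $\alpha=O(N/2^q+q)$.*

*Proof.* **Construction.** *The architecture.* Attach three $(\lceil2N/2^q\rceil,q,1)$-banks to the output $z$, and link two further inputs $s_1,s_2$ to $z$. Deleting $z$ and the $6q$ column inputs leaves a forest, so the treewidth is at most $6q+2$.

*The data set.* Reserve an entry $X^j_\lambda$ of bank $j$ for each literal $\lambda$. Consider the constraints

$$X^j_v+X^{j'}_{\neg v}=1\quad\text{for each variable $v$ and all } j\ne j',\qquad \sum_jX^j_{\lambda_j}\ge1\quad\text{for each clause }\bigvee_j\lambda_j .$$

The equations force the three copies of each literal to agree. Hence the constraints have a nonnegative integer solution, necessarily 0/1, exactly when $\Phi$ is satisfiable. Write them as inequalities "sum $\le1$" and "sum $\ge1$". Each involves at most one entry per bank.

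For each inequality, let $x^1$ select its entries, with an arbitrary column in any unused bank. Let $x^0$ select the same columns and no rows. Both vectors have $s_1=s_2=0$, and "$+s_j$" means switching $s_j$ to 1. Add the points

$$x^0+s_1\mapsto0,\qquad x^0+s_2\mapsto0,\qquad x^0+s_1+s_2\mapsto1.$$

As a fourth point, add $x^1\mapsto0$ if the inequality is "sum $\le1$", and $x^1+s_1\mapsto1$ otherwise.

**Correctness.** (⇒) Realize a solution using Observation 1. Give $z$ bias 1 and the links from $s_1,s_2$ weight 1. This fits every point.

(⇐) Switching on $s_j$ changes the pre-activation of $z$ by a constant, which is at most 1 by (L1). The first three points force both constants to be 1 and the pre-activation on $x^0$ to be $-1$. The fourth point then says that the entries, which are nonnegative, satisfy the inequality. ∎

For $d\ge3$ we first turn satisfiability into a problem about a few large integers. For $K=2^t$, let $H$ be the Hadamard matrix with entries $H_{\xi,i}=(-1)^{\xi\cdot i}$ for $\xi,i\in\{0,1\}^t$. Recall that $H^2=K\cdot\mathrm{Id}$.

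**Lemma 1.** *Let $K=2^t\ge32$ and $C\ge2$ be integers, and let $J=K^{4CK}$. Given a sparse formula $\Phi$ with $N\le K^2Ct/100$ variables, one can compute in time $J^{O(1)}$ sets of integers $L_1,\dots,L_{2K}\subseteq(-J,J)$ with the following property: $\Phi$ is satisfiable if and only if some $A\in\mathbb Z^K$ has $(A,HA)\in L_1\times\dots\times L_{2K}$.*

*Proof.* Call half of the elements of $\{0,1\}^t$ *holders* and the others *checkers*. Distribute the variables evenly among the holders, so that each receives at most $KCt/50+1$.

Next assign the clauses to checkers one at a time. A checker is *full* for a holder if it already has $Ct$ clauses containing variables of that holder. By sparsity, at most $3K/50+3$ checkers are full for any one holder. A clause involves at most three holders, and $9K/50+9<K/2$. So we can always choose a checker that is full for none of them.

For a holder $i$ and a checker $m$, let $V_{i,m}=V_{m,i}$ be the set of variables of $i$ that occur in clauses of $m$. For all other pairs let $V_{i,m}=\emptyset$. These sets have size at most $3Ct$, so we can encode assignments to them by integers in $[0,K^{3C})$.

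A *view* of $i$ is a vector $(a(i,j))_{j\in\{0,1\}^t}$ in which $a(i,j)$ encodes an assignment to $V_{i,i\oplus j}$. A holder's view is *valid* if it comes from a single assignment to the holder's variables. A checker's view assigns each variable of its clauses exactly once, and is *valid* if it satisfies these clauses. Thus $\Phi$ is satisfiable if and only if there are valid views with

$$a(i,j)=a(i\oplus j,j)\quad\text{for all }i,j.\tag{1}$$

Put $\hat a(\xi,j)=\sum_i(-1)^{\xi\cdot i}a(i,j)$. Translating the first argument of $a$ by $j$ multiplies $\hat a(\xi,j)$ by $(-1)^{\xi\cdot j}$. Since $H$ is invertible, (1) is equivalent to

$$\hat a(\xi,j)=0\quad\text{whenever }\xi\cdot j\text{ is odd}.\tag{2}$$

Let $Q=K^{4C}$, read $j$ as an integer in $[0,K)$, and encode the view of $i$ by $A_i=\sum_ja(i,j)Q^j$. Then

$$(HA)_\xi=\sum_j\hat a(\xi,j)Q^j,\qquad\text{where } |\hat a(\xi,j)|<K^{3C+1}<Q/2.$$

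Expansions in base $Q$ with $K$ digits from $(-Q/2,Q/2)$ are unique, and their values lie in $(-J,J)$.

Let the set for coordinate $i$ of $A$ consist of the encodings of the valid views of $i$. Let the set for coordinate $\xi$ of $HA$ consist of the values of all such expansions whose $j$th digit is zero whenever $\xi\cdot j$ is odd. These sets express exactly validity and (2), and each can be listed in time $J^{O(1)}$. ∎

**Theorem 2.** *Let $d\ge3$. Given a sparse formula $\Phi$ with $N$ variables and an integer $q$ with $1\le2^q\le N$, one can construct an equivalent instance of $d$-QNNT with $\ell=0$, $\omega=2$, treewidth at most $4q+4$, and $\alpha=O(K+q)$, where $K^2\log K=\Theta(N/2^q)$. The construction takes time $2^{O(N/K)}$.*

*Proof.* Let $C=2^{q+1}$, and let $K=2^t\ge32$ be minimal with $N\le K^2Ct/100$. Then $K^2\log K=\Theta(N/2^q)$ and $J=K^{4CK}=2^{O(N/K)}$. Apply Lemma 1. We may assume that all $L_i$ are nonempty, since otherwise $\Phi$ is unsatisfiable.

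**Construction.** *A linear system.* A *multiplier* has variables $y_0,\dots,y_K$ and $u=(u_1,\dots,u_K)$, with equations

$$u=H(y_0,\dots,y_{K-1}),\qquad (y_1,\dots,y_K)=Hu.$$

These force $y_{j+1}=Ky_j$, and hence $y_K=K^Ky_0$. Take $4C$ multipliers and equate $y_K$ of each with $y_0$ of the next. If $U$ is the first $y_0$ and $U'$ is the last $y_K$, then $U'=JU$. Group the multipliers into $C$ consecutive *blocks* of four. Add to the last block variables $A_1,\dots,A_{2K}$ with $(A_{K+1},\dots,A_{2K})=H(A_1,\dots,A_K)$.

For each variable $X$ introduced so far, add $2h^2$ *negatives* $X^-$ to its block, each with the equation $X+X^-=0$. Using negatives, rewrite every equation so that it says that a sum of distinct variables is zero. Each block now has at most $R=O(K)$ variables, and each equation involves at most two consecutive blocks.

*The architecture.* There are two outputs $z,z'$ and a helper input $s$ linked to $z$. Attach two $(R,q,KJ)$-banks to $z$. Identify the odd blocks with the columns of one bank, the even blocks with the columns of the other, and the variables with entries. The variables of any one equation can then be selected simultaneously.

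Let $W=2J$. For each $i\in[2K]$ add a *selector*, consisting of:

- two inputs $a_i,b_i$ and a path $a_i,v_1,\dots,v_W,z'$ of links;
- a link from each $v_j$ to $z$, called a *tap*;
- a link from $b_i$ to $v_{r+1}$ for each $r\in J+L_i\subseteq[1,W-1]$.

Write $\gamma_i(a,b)$ for the total contribution of its taps when $(a_i,b_i)=(a,b)$.

We have $\alpha=2R+4q+4K+1$. After deleting $z$, $z'$ and the $4q$ column inputs, each component is a tree or a path plus one vertex. So the treewidth is at most $4q+4$.

*The data set.* Every point selects a column in each bank. Unless stated otherwise, it selects no rows, has $s=0$, and gives every selector the pair $(0,0)$. Its label at $z'$ is always $\sigma(\sum_i\sigma(a_i-b_i))$, so we specify only the label at $z$.

To *test* a vector $x^1$, let $x^0$ be the default vector with the same columns, and add the four points

$$x^0\mapsto0,\qquad x^0+s\mapsto1,\qquad x^1\mapsto0,\qquad x^1+s\mapsto1.$$

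The data set has four parts.

- **(D1)** For each equation, test a vector selecting its variables.
- **(D2)** For each $i$, test three vectors. The first has $(a_i,b_i)=(1,0)$ and selects $2h^2$ negatives of $U'$. The second has $(a_i,b_i)=(0,1)$. The third has $(a_i,b_i)=(1,1)$ and selects $h^2$ negatives of each of $U'$ and $A_i$.
- **(D3)** Give a vector selecting only $U$ label 1. Give the default vector with the same columns label 0.
- **(D4)** For each $i$ and each $(a,b)\in\{0,\dots,h\}\times\{0,1\}$, add a point with $(a_i,b_i)=(a,b)$. Its label is 0 if $a=0$, and $h$ otherwise.

The whole construction takes time $J^{O(1)}$.

**Intuition.** A selector must inject $b_i$ into its path at one of the permitted positions. The taps report this position to $z$, where the tests enforce the linear system.

**Correctness.** (⇒) Take $A_1,\dots,A_{2K}$ from Lemma 1 and set $U=1$. This determines a solution of the system with absolute values at most $KJ$, which we realize using Observation 1. Outside the banks, set all biases to 0. Give the link from $s$ weight 1.

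In selector $i$, put $r=J+A_i$. Give the path links weight 1, the link from $b_i$ to $v_{r+1}$ weight $-1$, and the other links from $b_i$ weight 0. Then $v_j$ has value $a_i$ for $j\le r$ and $\sigma(a_i-b_i)$ for $j>r$, so $z'$ is always correct.

Using (L2), let each tap contribute $h^2$ when its tail is positive and 0 otherwise. Then

$$\gamma_i(0,b)=0,\qquad\gamma_i(1,0)=2h^2J,\qquad\gamma_i(1,1)=h^2(J+A_i),$$

and $\gamma_i(a,b)\ge h^2$ for $a\ge1$. Hence $z$ has pre-activation 0 on both vectors $x^0,x^1$ of every test, and all points are fitted.

(⇐) Fix a network without errors.

*Step 1: the equations.* We claim that in every test, $z$ has the same pre-activation on $x^0$ and $x^1$. Switching on $s$ adds a constant $\lambda\le h^2$. If $h\ge2$, label 1 forces pre-activation exactly 1, so both pre-activations equal $1-\lambda$. If $h=1$, each of them is an integer $\beta$ with $\beta\le0<\beta+\lambda\le\beta+1$, so both equal 0.

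By Observation 1 and (D1), the entries therefore solve the linear system. By (D3), $U\ge1$. The first test in (D2) gives

$$\gamma_i(1,0)-\gamma_i(0,0)=2h^2U'=h^2WU.$$

By (L1), each of the $W$ taps accounts for at most $h^2$ of this difference. So $U=1$, and every tap accounts for exactly $h^2$. The other two tests now give

$$\gamma_i(1,1)-\gamma_i(0,1)=h^2(J+A_i).\tag{3}$$

*Step 2: the selectors.* Consider the points (D4) of selector $i$. On them, $z'$ has value $\sigma(a-b)$. For every $j$, this value is determined by $b$ and the value of $v_j$.

Since $z'$ distinguishes $(1,0)$ from $(1,1)$, some link from $b_i$ contributes different amounts for $b=0$ and $b=1$. Let $v_{r+1}$ be the first head of such a link, so that $r\in J+L_i$. The values of $v_1,\dots,v_r$ do not depend on $b$. The pre-activation of $v_{r+1}$ has the form $\pi(a)+\delta b$ with an integer $\delta\ne0$. By (L1), $\pi$ is monotone and $|\pi(1)-\pi(0)|\le h^2$.

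We claim that $v_{r+1}$ has the same value on $(0,1)$ and $(1,1)$. The points with $b=0$ show that $\sigma\circ\pi$ is injective on $\{0,\dots,h\}$. Being monotone, it is either $a\mapsto a$ or $a\mapsto h-a$. Because $\sigma(h-t)=h-\sigma(t)$, replacing $(\pi,\delta)$ by $(h-\pi,-\delta)$ does not affect which pairs receive equal values. So assume $\sigma(\pi(a))=a$.

- If $h=1$, then $\pi(0)=0$ and $\pi(1)=1$. The claim holds because $\sigma(\delta)=\sigma(1+\delta)$ for every integer $\delta\ne0$.
- If $h\ge2$, then $\pi(0)\le0$, $\pi(1)=1$, $\pi(h-1)=h-1$ and $\pi(h)\ge h$. A positive $\delta$ would give $v_{r+1}$ the same value on $(h-1,1)$ and $(h,1)$, although $z'$ distinguishes them. So $\delta<0$, and $\sigma(\pi(0)+\delta)=\sigma(\pi(1)+\delta)=0$.

Consequently none of $v_{r+1},\dots,v_W$ distinguishes $(0,1)$ from $(1,1)$. By Step 1, each of the first $r$ taps adds exactly $h^2$ to the left side of (3). Hence $A_i=r-J\in L_i$. This holds for every $i$, so $\Phi$ is satisfiable by Lemma 1. ∎

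**Corollary 1.** *Under Hypothesis 1, none of the following running times is possible for $d$-QNNT, even if $\ell=0$ and $\omega\le2$. Here $\delta>0$ and $c\ge1$ are arbitrary constants.*

1. *$2^{O(\alpha^{1-\delta})}|I|^{O(1)}$, for $d=2$ and treewidth at most 2.*
2. *$2^{O(\alpha^{2-\delta})}|I|^{O(1)}$, for any $d\ge3$ and treewidth at most 4.*
3. *$2^{\alpha^c\,2^{o(k)}}|I|^{O(1)}$, for any $d\ge2$.*

*Proof.* For the first two items take $q=0$. Then $g_d(\alpha)=O(N)$, and the reductions run in time $2^{O(\sqrt{N\log N})}$.

For the third take $q=\lfloor(1-\frac1{2c})\log N\rfloor$. Then $\alpha^c=O(\sqrt N)$ and $k=O(\log N)$, so $\alpha^c2^{o(k)}\le N^{1/2+o(1)}$. In Theorem 2 we have $K=N^{\Omega(1)}$, so both reductions run in time $2^{N^{1-\Omega(1)}}$. ∎

## 4 Fixed-Parameter Tractability

We first cut the architecture into pieces (Lemma 2) and bound what a piece needs to contribute to a neuron (Lemma 4). We then show how to realize a prescribed behavior of the pieces (Lemma 5) and how to choose the data points to fit (Lemma 6).

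An *$(r,s)$-split* of $G$ is a family of at most $r$ *pieces* $(B_i,U_i,E_i)$ with these properties:

- each *boundary* $B_i$ has at most $s$ vertices, and $Y=\bigcup_iB_i$ contains all inputs;
- the sets $U_i$ partition $V(G)\setminus Y$, and the sets $E_i$ partition $E(G)$;
- every arc of $E_i$ has both ends in $B_i\cup U_i$.

In particular, all arcs incident with $U_i$ lie in $E_i$. Taking the inputs as the only boundary gives the *trivial* $(1,\alpha)$-split.

**Lemma 2.** *A $(2\alpha,2k+2)$-split can be computed in time $(\alpha k)^{O(1)}|V(G)|$.*

*Proof.* For each input, mark one node of the tree decomposition whose bag contains it. Root the tree at a marked node and close the marked set under lowest common ancestors. At most $2\alpha$ nodes are now marked. Each component of unmarked nodes has one marked neighbor above it. It has at most one below it, since two would have their lowest common ancestor inside the component.

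For a marked node $t$, let $t^+$ be its nearest marked proper ancestor, with $t^+=t$ at the root. Put $B_t=\chi(t)\cup\chi(t^+)$. Assign each component to its lower marked neighbor if it has one, and to its upper one otherwise. A component assigned to $t$ then has all its neighbors in $\{t,t^+\}$.

A vertex outside $Y$ occurs in the bags of just one component. We put it in $U_t$ if that component is assigned to $t$. A vertex of $Y$ that occurs in such a component also occurs in a neighboring marked bag, and so lies in $B_t$. Hence every bag is contained in some $B_t\cup U_t$, and we distribute the arcs accordingly. ∎

To control cancellation we need a fact about integer programs in which the number of constraints plays no role.

**Lemma 3.** *Let $Am\ge b$ be a system in $T$ variables, with integer entries of absolute value at most $D\ge1$ and with $\operatorname{rank}A\le\rho$. For every solution $m\in\mathbb Z_{\ge0}^T$ there is a solution $m'\in\mathbb Z_{\ge0}^T$ with $m'\le m$ whose entries are at most $(T+1)\Gamma$, where $\Gamma=((\rho+1)D)^{\rho+1}$.*

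*Proof.* The matrix $(A\mid b)$ has rank at most $\rho+1$, so all its minors have absolute value at most $\Gamma$. This remains true after appending unit rows. By Cramer's rule, each extreme ray of the pointed cone $\{(x,\lambda)\ge0: Ax\ge\lambda b\}$ is therefore spanned by an integer vector with entries in $[0,\Gamma]$.

By Carathéodory's theorem, $(m,1)=\sum_j\nu_jw_j$ for at most $T+1$ such vectors $w_j$ and reals $\nu_j\ge0$. If the last coordinate of $w_j$ is positive, then $\nu_j\le1$. For all other $j$, replace $\nu_j$ by its fractional part. The resulting vector $(m',1)$ is integral, lies in the cone, is at most $(m,1)$, and has entries at most $(T+1)\Gamma$. ∎

Fix an $(r,s)$-split and put $P=d^s$. A *pattern* of piece $i$ is a vector $a\in\mathbb Z_d^{B_i}$, so each piece has at most $P$ patterns.

**Lemma 4.** *There is a bound $\Lambda$, with $\Lambda=2P$ if $d=2$ and $\log\Lambda=O(rP\log(drP))$ otherwise, for which the following holds. In every network, one can set some weights to zero so that no neuron changes its value on any input vector, and each neuron has at most $\Lambda$ incoming arcs of nonzero weight in each $E_i$.*

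*Proof.* Let $a_i(x)$ be the vector of values on $B_i$ under input $x$. The contribution of an arc in $E_i$ is a function of $a_i(x)$. We treat one neuron $v$ at a time. If the value of $v$ is preserved, then so are all other values.

Let $d=2$. For each piece $i$ and each pattern of the form $a_i(x)$, keep two arcs of $E_i$ that contribute 1 to $v$ under this pattern, or all of them if there are fewer than two. Give all other arcs into $v$ weight 0. This preserves the minimum of 2 and the total contribution to $v$, which determines the value of $v$.

Let $d\ge3$. Group the arcs into $v$ by their contribution, viewed as a function of $x\in\mathbb Z_d^\alpha$. Since $2h^2+1\le d^2$, there are at most $T=rd^{2P}$ groups. Their contribution functions span a space of dimension at most $rP$, because the functions of $a_i(x)$ form a space of dimension at most $P$.

Suppose that we keep $m_j$ arcs from group $j$. For each $x$, the condition that $v$ retains its value consists of one or two linear inequalities in $m$. Their coefficients and right-hand sides have absolute value at most $d^2$. The coefficient matrix of the whole system has rank at most $rP$, and the group sizes form a solution. Lemma 3 yields the claim with $\Lambda=T(T+1)((rP+1)d^2)^{rP+1}$. ∎

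We call a network *pruned* if it satisfies this bound on incoming arcs. For fixed $d\ge3$ and $k$, Lemmas 2 and 4 leave at most $2^{O(\alpha\log\alpha)}$ nonzero arcs into each neuron. The corresponding bound of Ganian et al. (2026), which holds for arbitrary architectures, is doubly exponential in $\alpha$. Ours is unconditionally tight for $k\ge4$: in Theorem 2 with $q=0$, every solution uses all $2^{\Omega(\alpha\log\alpha)}$ taps.

**Profiles.** Given a network and a pattern $a$ of piece $i$, set $\mathrm{val}_i(v,a)=a_v$ for $v\in B_i$. Extend $\mathrm{val}_i(\cdot,a)$ to $U_i$ by the usual evaluation rule. The *table* of the piece is

$$\tau_i(v,a)=\sum_{uv\in E_i}\mathrm{weight}(uv)\,\mathrm{val}_i(u,a)\qquad(v\in B_i,\ a\in\mathbb Z_d^{B_i}).$$

A *profile* specifies a bias for each non-input in $Y$ and, for each piece, a table with integer entries in $[-h^2\Lambda,h^2\Lambda]$. Every pruned network has a profile, and there are $(d\Lambda)^{O(rsP)}$ profiles.

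**Observation 2.** *From a profile and an input vector $x$ one can compute a vector $y(x)\in\mathbb Z_d^Y$ with the following property. In every network with this profile, the values on $Y$ under $x$ are $y(x)$, and each $u\in U_i$ has value $\mathrm{val}_i(u,y(x)|_{B_i})$.*

*Proof.* Initialize $y$ with $x$ on the inputs and 0 elsewhere. Visit the other neurons $v\in Y$ in a topological order of $G$, and set

$$y_v=\sigma\Big(\sum_{i:\,v\in B_i}\tau_i(v,y|_{B_i})-\mathrm{bias}(v)\Big).$$

In an actual network, $\tau_i(v,a)$ depends only on those coordinates of $a$ that belong to proper ancestors of $v$. By induction these are already correct, so $y_v$ is correct. The claim for $U_i$ follows. ∎

A *cell* is a pair $(i,a)$ consisting of a piece and one of its patterns. A *demand* for this cell prescribes $\mathrm{val}_i(o,a)$ for all outputs $o\in U_i$. The next lemma adapts the dynamic program of Ganian et al. (2026) so that it tracks patterns instead of input vectors.

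**Lemma 5.** *Given a profile and demands for some cells, in time $(d\Lambda)^{O(kP)}\cdot r|V(G)|$ one can either find a network that has this profile and meets the demands, or correctly report that no pruned network does.*

*Proof.* The table and demands of piece $i$ concern only the weights on $E_i$ and the biases on $U_i$. So we treat each piece separately.

Restrict the tree decomposition to $B_i\cup U_i$. Make it rooted and binary with $O(k|V(G)|)$ nodes, and assign each arc of $E_i$ to its own node whose bag contains both ends.

A *state* at node $t$ gives each $v\in\chi(t)$ two vectors indexed by patterns. The vector $f_v$ has entries in $\mathbb Z_d$ and represents $\mathrm{val}_i(v,\cdot)$. The vector $e_v$ has integer entries in $[-h^2\Lambda,h^2\Lambda]$ and represents the total contribution of the arcs into $v$ that are assigned to $t$ or its descendants. A state is *feasible* if there are feasible states at the children of $t$ and a weight $w\in\mathbb Z_d$ such that, for each $v\in\chi(t)$:

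1. Every child whose bag contains $v$ has the same $f_v$.
2. The vector $e_v$ is the sum of the vectors $e_v$ of these children, plus $wf_u$ if an arc $uv$ is assigned to $t$.
3. If $t$ is the highest node containing $v$ and $v\in B_i$, then $f_v(a)=a_v$ and $e_v(a)=\tau_i(v,a)$ for all $a$.
4. If $t$ is the highest node containing $v$ and $v\in U_i$, then $f_v$ obeys the demands, and some $\beta\in\mathbb Z_d$ satisfies $f_v(a)=\sigma(e_v(a)-\beta)$ for all $a$.

A pruned network with the given profile and demands induces feasible states at all nodes, because all its partial sums lie in the permitted range.

Conversely, tracing back from a feasible state at the root yields weights and biases. At the highest node containing $v$, conditions 1 and 2 give $e_v=\sum_{uv\in E_i}\mathrm{weight}(uv)f_u$. Conditions 3 and 4 then give $f_v=\mathrm{val}_i(v,\cdot)$ by induction in topological order. So the piece has the required table and meets the demands.

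Each node has $(d\Lambda)^{O(kP)}$ states, and we process it by trying all triples of states and all weights. ∎

**The search tree.** Fix a profile and a bound $\kappa\in\{1,2,\dots\}\cup\{\infty\}$. A data point with input vector $x$ *belongs* to the cells $(i,y(x)|_{B_i})$, one for each piece.

At the root, discard every point whose label disagrees with $y(x)$ at an output in $Y$. Then process the at most $rP$ cells in a fixed order. At cell $(i,a)$, take the surviving points that belong to it and restrict their labels to the outputs in $U_i$. Sort the distinct restrictions by non-increasing frequency, and branch into the following options:

- For some $j\le\kappa$, *demand* the $j$th restriction, and discard the points of the cell that have a different one.
- *Abandon* the cell, and discard all its surviving points.

By Observation 2, a network that has the profile and meets the demands of a leaf fits all points surviving at that leaf.

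**Lemma 6.** *If a network with the given profile has error $e$, then it meets the demands of some leaf at which at most $(1+1/\kappa)e$ points have been discarded.*

*Proof.* Call a point *bad* if the network errs on it. All points discarded at the root are bad.

Within a cell $(i,a)$, the network produces the same vector on the outputs in $U_i$ for every point. If this vector is among the first $\kappa$ restrictions, demand it. This discards only bad points.

Otherwise abandon the cell. The vector then either does not occur among the restrictions, or is preceded by $\kappa$ others that are at least as frequent. In both cases, the number of good points discarded in this step is at most $1/\kappa$ times the number of bad ones.

No point is discarded twice, so summing over all steps proves the bound. ∎

We can now prove the main result.

**Theorem 3.** *Let $\mu=\min(\alpha,k)$ and $F=2^{(g_d(\alpha)+k)d^{O(\mu)}}$. Then $d$-QNNT can be solved in time $F\cdot2^\ell\cdot|I|$, and also in time $F\cdot2^{\omega d^{O(\mu)}}\cdot|I|$.*

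*Proof.* Use the split of Lemma 2 if $k\le\alpha$, and the trivial split otherwise. For every profile, explore the search tree with $\kappa=\infty$, omitting branches that discard more than $\ell$ points. Apply Lemma 5 at every leaf reached.

Any network found has error at most $\ell$. Conversely, a yes-instance has a pruned solution by Lemma 4. By Lemma 6, this solution meets the demands of a leaf that is reached for its profile, and Lemma 5 succeeds there.

*Running time.* If $k\le\alpha$, then $(rs+k)P\le\alpha d^{O(k)}$. Moreover, $\log(d\Lambda)$ is $O(k)$ for $d=2$ and at most $\alpha\log(2\alpha)d^{O(k)}$ otherwise. If $k>\alpha$, then $(rs+k)P\log(d\Lambda)\le kd^{O(\alpha)}$. In both cases

$$(d\Lambda)^{O((rs+k)P)}\le F\qquad\text{and}\qquad rP\le\alpha d^{O(\mu)}.$$

This accounts for enumerating the profiles and for the cost of Lemma 5. For each profile, computing all $y(x)$ takes time at most $F\cdot|I|$. Each search node takes time $O(|I|)$ using radix sort. The tree has depth at most $rP$, so it remains to bound the number of nodes on a level.

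Demanding the $j$th restriction discards at least $j-1$ points. A node is determined by its abandoned cells and by the numbers $j-1$, which sum to at most $\ell$. So a level has at most

$$2^{rP}\binom{rP+\ell}{\ell}\le2^{2rP+\ell}$$

nodes. Alternatively, let $\omega_i$ be the number of outputs in $U_i$. Then a level has at most $\prod_i(d^{\omega_i}+1)^P\le2^{rP}d^{\omega P}$ nodes. These two counts give the two running times. ∎

**Theorem 4.** *For every $\varepsilon\in(0,1]$, a network whose error is at most $1+\varepsilon$ times the minimum can be computed in time $F\cdot\varepsilon^{-\alpha d^{O(\mu)}}\cdot|I|$.*

*Proof.* Run the same algorithm with $\kappa=\lceil1/\varepsilon\rceil$ and no limit on the number of discarded points. Among all leaves where Lemma 5 succeeds, return the network from one with the fewest discarded points. The guarantee follows by applying Lemma 6 to a pruned optimal network. Each search tree has at most $(\kappa+1)^{rP}\le(3/\varepsilon)^{rP}$ leaves, which gives the running time. ∎

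Finally, we turn to dense architectures. Write $\mathrm{rw}(G)$ for the rank-width of the underlying undirected graph. We use the following result of Courcelle et al. (2000) and Oum & Seymour (2006). Let $\varphi$ be a monadic second-order sentence that quantifies over vertices and vertex sets. Deciding whether a vertex-labeled graph satisfies $\varphi$ is FPT w.r.t. the rank-width plus the length of $\varphi$.

**Theorem 5.** *For fixed $d$, the problem $d$-QNNT is FPT w.r.t. $\alpha+\mathrm{rw}(G)+\omega$ and w.r.t. $\alpha+\mathrm{rw}(G)+\ell$. Approximating the minimum error within $1+\varepsilon$ is FPT w.r.t. $\alpha+\mathrm{rw}(G)+1/\varepsilon$.*

*Proof.* Use the trivial split. Its patterns are the $P=d^\alpha$ input vectors, and every network has the profile with the all-zero table. The bound $\Lambda$ depends only on $d$ and $\alpha$. By the counts above, the sizes of the search trees are bounded in terms of the respective parameters. So it suffices to replace Lemma 5.

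A pruned network meeting given demands exists if and only if the neurons can be colored with vectors $f_v\in\mathbb Z_d^P$ so that:

- each input receives the vector of its own values, and the outputs obey the demands;
- each non-input $v$ has distinct in-neighbors $u_1,\dots,u_j$, with $0\le j\le\Lambda$, such that $f_v=\sigma(\sum_i w_if_{u_i}-\beta)$ coordinatewise for some $w_1,\dots,w_j,\beta\in\mathbb Z_d$.

Label each vertex with its set of permitted colors, with whether it is an input, and with its layer number modulo 3. The last label determines the directions of the arcs. Using one set variable per color, the second condition becomes a finite disjunction of first-order formulas. Hence the existence of the coloring is expressed by a monadic second-order sentence that depends only on $d$ and $\alpha$, and the quoted result applies.

To obtain a coloring, shrink the permitted sets one vertex at a time. To obtain the weights and bias at a neuron, try all tuples of at most $\Lambda$ colors available among its in-neighbors, together with all weights and biases for each tuple. ∎

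## 5 Concluding Remarks

On architectures of bounded treewidth, quantized training needs only one exponential in the input dimension. Under Hypothesis 1, the exponent is essentially linear for binary networks and becomes essentially quadratic as soon as a negative weight is available.

Two quantitative gaps remain. Our reductions reproduce $g_d(\alpha)$ exactly, but Hypothesis 1 is too coarse to exclude savings of a factor $\alpha^{o(1)}$ in the exponent. We have also not determined the optimal constant in the term $d^{O(k)}$. Beyond these, it would be interesting to find the optimal dependence on $\alpha$ for bounded rank-width.
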